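# Compressed Sensing of Exponentially Decaying Signals with Optimal Overhead

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal in $\mathbb R^n$ is *$\alpha$-exponentially decaying* if its $j$th largest coefficient has magnitude at most $2^{-\alpha j}$. Cormode and Muthukrishnan showed how to find a near-optimal $k$-term representation of such a signal from few linear measurements. If the positions of the $k$ terms were known, $k$ measurements would suffice. We ask how many more are needed when the positions are unknown.

We answer this for randomized non-adaptive measurements and $k=n^{o(1)}$. With $\ell=(\log_2 n)/\alpha$, the optimal number of measurements is
$$k+\Theta\big(\ell\ln(e+k/\ell)\big).$$
The hidden constant is $1+o(1)$ both when $k/\ell\to\infty$ and when $k/\ell\to0$. In the first case Gaussian matrices are far from optimal, since they need $k+(1-o(1))\sqrt{2k\ell}$ measurements with any decoder.

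Our construction attenuates the columns of a Gaussian matrix at random. Our main contribution is the matching lower bound, which holds for all matrices and decoders. Known lower bounds rely on dense noise that this class does not permit. We show that a few extra nonzero coefficients can take its place.

## 1 Introduction

We study how many of the measurements in Compressed Sensing are spent on locating the large coefficients of a signal, as opposed to reading their values.

**Background.** Fix an orthonormal dictionary and identify a signal with its coefficient vector $\theta\in\mathbb R^n$. The best $k$-term representation $\mathbf R^k_{\rm opt}$ keeps the $k$ largest coefficients. We choose an $m\times n$ transform matrix $T$ in advance, observe $T\theta$, and try to do nearly as well as $\mathbf R^k_{\rm opt}$.

**Exponential Decay.** Let $\mathcal E$ be the class of $\theta$ whose $j$th largest magnitude is at most $2^{-\alpha j}$ for every $j$. As is usual for compressible signals, the decay condition is an upper envelope. The worst case error of $\mathbf R^k_{\rm opt}$ over $\mathcal E$ is $\|\mathbf C^k_{\rm opt}\|_2=\Theta(2^{-\alpha k})$. Cormode and Muthukrishnan proved the following.

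**Theorem 1.** [2] *There is an explicit set of $O(k^2\,\mathrm{polylog}(n))$ measurements from which, for every $\theta\in\mathcal E$, one can find a $k$-term representation $\mathbf R$ with*
$$\|\mathbf R-\theta\|_2^2\le\|\mathbf R^k_{\rm opt}-\theta\|_2^2+\varepsilon\|\mathbf C^k_{\rm opt}\|_2^2.\tag{1}$$

They also gave a randomized construction with $O(k\log n)$ measurements that works for each signal with high probability. This was improved to $O(k\log(n/k))$ with sublinear decoding time [8, 11]; see [6] for recent progress on the time. For arbitrary signals that number is optimal [5, 13].

Fast decay should help. It relaxes the conditions under which greedy recovery works [3]. A large approximation factor $C$ saves a factor of about $\log C$ in measurements [14], and Gaussian matrices allow support recovery from $O(k)$ measurements at high signal-to-noise ratio [16]. For an exactly $k$-sparse signal, $k+1$ Gaussian measurements suffice almost surely [1]. These results do not determine the *overhead* $m-k$ for $\mathcal E$. Nor do the lower bounds of [5, 13, 14] apply, because their hard signals carry dense noise that takes them out of $\mathcal E$.

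**The Problem and Our Results.** Fix $\alpha,\varepsilon>0$, and let $n,k\to\infty$ with $k=n^{o(1)}$. A *scheme* is a random matrix $T$ and a decoder such that (1) fails with probability $o(1)$, uniformly over $\theta\in\mathcal E$. Write $\ell=(\log_2 n)/\alpha$. We prove three results on the overhead of schemes.

1. Let $m_0>\ell$ solve $m_0=k+\ell+\ell\ln(m_0/\ell)$. Overhead $(1+o(1))(m_0-k)$ is achievable (Theorem 2). With $O(\log n\log\log n)$ further measurements, a greedy decoder running in time $O(nm^2)$ comes within any fixed factor greater than 1 of this (Theorem 3).

2. If $k/\ell\to\infty$, every scheme has overhead at least $(1-o(1))\,\ell\ln(k/\ell)$ (Theorem 5). If $k=O(\ell)$, every scheme has overhead at least $(1-o(1))\,\ell$ (Theorem 6).

3. If $k/\ell\to\infty$ and $T$ has independent standard Gaussian entries, the overhead is at least $(1-o(1))\sqrt{2k\ell}$ (Theorem 7).

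Thus the optimal overhead is $\Theta(\ell\ln(e+k/\ell))$, and for $k\gg\log n$ the optimal number of measurements is
$$k+(1+o(1))\,\frac{\log_2 n}{\alpha}\,\ln\frac{k}{\log n}.$$
For $k=\Theta(\log n)$ we determine the overhead only up to a constant factor.

**Technical Overview.** A coefficient that has been located is projected away, which uses up one row. With $j$ rows left, locating the next coefficient needs an average gap of $(\ln n)/j$ in log-magnitude. Random column weights create these gaps. Summed over $\ell\le j\le k$, the gaps come to $\ln n\cdot\ln(k/\ell)$. Weights with this range promote about $\ell\ln(k/\ell)$ tail coefficients, and each of these uses up a row too. Unequal weights with successive decoding are a known idea, used for support detection [7] and superposition codes [9].

The lower bound must find such a range of strengths in an arbitrary matrix. We add artificial noise to the measurements and count the directions of the signal that it drowns. If the positions can be decoded, each drowned direction must be paid for by a factor of about $n$ in volume. This limits how quickly the number of drowned directions grows as the noise is amplified. We build the noise from columns of the matrix itself. If the overhead is too small, we can amplify it until it hides a constant fraction of all columns while hiding almost none of those in the signal. This contradicts symmetry.

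### 1.1 Preliminaries

Put $a=\alpha\ln2$ and $L=\ln n$, so that $\ell=L/a$. Throughout, $\ln m=o(L)$, and $\eta\in(0,1/100)$ is fixed. Implied constants may depend on $\alpha,\varepsilon,\eta$. *Whp* means with probability $1-o(1)$, and $\|\cdot\|$ is the Euclidean norm. Measurements and arithmetic are exact.

Guarantee (1) implies $\|\mathbf R-\theta\|=O(e^{-ak})$. Conversely, if $\mathbf R$ keeps the $k$ largest entries of an estimate $\hat\theta$, then
$$\|\mathbf R-\theta\|\le\|\mathbf R^k_{\rm opt}-\theta\|+2\|\hat\theta-\theta\|.$$
So any estimate with $\|\hat\theta-\theta\|=o(e^{-ak})$ yields (1).

We use two facts about an $m\times s$ standard Gaussian matrix with $s\le m$.

**(G1)** Its least singular value is at most $x$ with probability at most $m(x\sqrt m)^{m-s+1}$. Indeed, some column must then lie within $x\sqrt m$ of the span of the others.

**(G2)** All its singular values are within $\sqrt s+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ [4].

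## 2 Randomized Constructions

**Transform Definition.** The construction has an integer parameter $g\in[\ell,L^2]$. Let $m$ be the least integer greater than $g$ with
$$m\ge k+g+\eta\ell+(1+3\eta)\,\ell\ln(m/g).\tag{2}$$
Put $\tau=\ln(m/g)$ and $L'=(1+3\eta)L$. Let $t_1,\dots,t_n$ be independent standard exponential variables, each conditioned to be at most $\tau$. Let $D=\mathrm{diag}(e^{-L't_i})$, let $G$ be an $m\times n$ standard Gaussian matrix, and set $T=GD$. By (G2), whp every column of $G$ has norm at most $m$. We assume this below.

Write $u=D\theta$ and $y=Gu$. It suffices to estimate $u$ to within
$$\rho_0=e^{-ak-L'\tau}/m.$$
By (2), $\ln(1/\rho_0)=O(m)$. Let $F$ index the $m-g$ largest coefficients of $\theta$. Again by (2),
$$\|u_{F^c}\|_1=O(e^{-a(m-g)})\le\rho_0\,n^{-\eta/2}.\tag{3}$$

Define
$$I(\rho)=\{i:|u_i|>\rho\},\qquad g(\rho)=g+|\{i\in F:|u_i|\le\rho\}|.$$
The analyses of both decoders use only scales $\rho\ge\rho_0n^{-o(1)}$. At these scales (3) gives
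$$I(\rho)\subseteq F,\qquad g(\rho)=m-|I(\rho)|,\qquad\|u_{I(\rho)^c}\|_1\le m\rho.$$
So $g(\rho)$ is the number of rows left after the entries above $\rho$ are projected away.

**Definition 1.** *The signal $\theta$ is* $w$-regular *for $D$ if, for every $\rho$ in the grid $e^{w\mathbb Z}$, the cell $(e^{-w}\rho,\rho]$ contains $|u_i|$ for at most $(1-\eta)\,g(\rho)\,w/L$ indices $i\in F$.*

**Lemma 1.** *If $w\le L$ and $gw/L\to\infty$, then each $\theta$ is $w$-regular except with probability $O(L/w)\,e^{-\Omega(gw/L)}$.*

*Proof.* Let $X_\rho$ be the count in the cell, and let $\bar g(\rho)=\mathsf E\,g(\rho)$. The density of $t_i$ at any point $t$ is at most $\Pr[t_i\ge t]+1/(e^\tau-1)$. The cell corresponds to an interval of length $w/L'$ for $t_i$, and $|F|/(e^\tau-1)=g$. Hence $\mathsf EX_\rho\le\bar g(\rho)w/L'$.

Failure at $\rho$ requires some index to fall in the cell. It also requires
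$$X_\rho>(1+\eta/2)\,\bar g(\rho)w/L'\quad\text{or}\quad g(\rho)<\bar g(\rho)/(1+\eta/2).$$
Conditioning on one index changes each count by at most 1. By Chernoff bounds, failure at $\rho$ therefore has probability at most $2e^{-c\bar g(\rho)w/L}\,\mathsf EX_\rho$ for a constant $c>0$. Since $\mathsf EX_\rho=\bar g(\rho)-\bar g(e^{-w}\rho)$, the sum over the grid is at most $2\int_g^\infty e^{-cxw/L}\,dx$. □

### 2.1 Exhaustive reconstruction

**Reconstruction Algorithm.** Take $g=\lceil\ell\rceil$ and $w=\sqrt{L\ln m}$, so that $\ln m\ll w\ll L$. Find any $w$-regular $\theta'\in\mathcal E$ with $T\theta'=y$, and output its $k$ largest terms. We do not claim that this search is efficient.

**Lemma 2.** *Fix $D$ and a $w$-regular $\theta\in\mathcal E$. Whp over $G$, every $w$-regular $\theta'\in\mathcal E$ with $T\theta'=T\theta$ satisfies $\|D\theta'-u\|\le\rho_0$.*

*Proof.* Let $u'=D\theta'$ and $v=u'-u$, and suppose $\|v\|>\rho_0$. Let $\rho$ be the least grid point that is at least $2\|v\|$. There are $O(m)$ possible values of $\rho$. Put
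$$N=\lceil3/\eta\rceil,\qquad\rho'=e^{-Nw}\rho,\qquad I=I(\rho'),\qquad g_*=g(e^w\rho).$$
Regularity of $\theta$ gives $m-|I|=(1-o(1))g_*$.

Let $Q=\{i\notin I:|u'_i|>\rho'\}$. If $|u'_i|>\rho$ then $|u_i|>\rho/2$, so $i\in I$. Hence the magnitudes $|u'_i|$ for $i\in Q$ lie in the $N$ cells below $\rho$. Also $|u_i|>e^w\rho$ implies $|u'_i|>\rho$, so the value of $g(\rho)$ for $\theta'$ is at most $g_*$. Regularity of $\theta'$ now gives
$$|Q|\le(1-\eta)Ng_*w/L=o(g_*).$$

Outside $I\cup Q$, the vector $v$ has $\ell_1$ norm at most $2m\rho'$. Since $Gv=0$ and $\|v\|\ge e^{-w}\rho/2$,
$$\sigma_{\min}(G_{I\cup Q})\le8m^2e^{-(N-1)w}.$$
For a given $\rho$ the set $I$ is fixed. By (G1) and a union bound over $Q$, this event has probability at most
$$\exp\big(g_*w\,[(1-\eta)N-(N-1)+o(1)]\big)\le e^{-gw}.$$
Summing over $\rho$ completes the proof. □

**Theorem 2.** *There is a scheme with $m\le\lceil k+(1+4\sqrt\eta)(m_0-k)\rceil$ measurements, where $m_0>\ell$ solves $m_0=k+\ell+\ell\ln(m_0/\ell)$.*

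*Proof.* Lemmas 1 and 2 give correctness. Put $\beta=4\sqrt\eta$ and $m_1=m_0+\beta(m_0-k)\le(1+\beta)m_0$. At $\lceil m_1\rceil$, the right side of (2) is at most
$$m_0+3\eta\ell\ln(m_0/\ell)+\ell\,[2\eta+(1+3\eta)\ln(1+\beta)].$$
Both $3\eta$ and the bracket are at most $\beta$, so this is at most $m_1$. □

The quantity $m_0-k$ is $\Theta(\ell\ln(e+k/\ell))$. It is asymptotic to $\ell$ when $k/\ell\to0$, and to $\ell\ln(k/\ell)$ when $k/\ell\to\infty$.

### 2.2 Greedy reconstruction

Now take $w=\eta/24$ and $g=\lceil CL\ln L\rceil$, with the constant $C$ large enough that Lemma 1 gives regularity whp.

**Reconstruction Algorithm.** Start with $S=\emptyset$. Run phases $\rho=1,e^{-1},e^{-2},\dots$, ending with the first $\rho\le\rho_0/m^5$. In phase $\rho$, draw a fresh standard Gaussian vector $z$ and repeat two steps:

1. Let $r$ be the component of $y+\rho z$ orthogonal to the columns $G_S$.
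2. Add to $S$ the least index $i$ with $\langle G_i,r\rangle^2>(2+\eta/2)L\|r\|^2$. If there is none, end the phase.

Finally, compute the least squares fit $\hat u$ of $y$ on $G_S$, and output the $k$ largest terms of $D^{-1}\hat u$.

The added noise makes each phase nearly independent of the columns of much smaller coefficients. This lets us use the independence argument of Tropp and Gilbert [15].

**Lemma 3.** *Fix $D$ and a $w$-regular $\theta\in\mathcal E$. Whp, at the end of every phase $\rho$:*

1. $S\subseteq I(m^{-3}\rho)$.
2. $S\supseteq I(m\rho)$.

*Proof.* Fix a phase and let $I_1=I(m^{-3}\rho)$.

For part 1, replace $y$ by $Gu_{I_1}$. Given $G$, this changes the joint law of the noisy vectors used so far by at most $2\|Gu_{I_1^c}\|/\rho$ in total variation. The mean of this bound is $O(m^{-2})$.

After the replacement, consider the run that tests only indices in $I_1$. It examines $O(m)$ residuals, all independent of the columns outside $I_1$. Some such column passes the test on one of them with probability $O(mn^{-\eta/4})$. Otherwise the restricted and unrestricted runs agree. Summing over the $O(m)$ phases proves part 1.

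For part 2, assume inductively that $S\supseteq I_0=I(em\rho)$. This set is empty in the first phase. Put $g_*=m-|I_0|$ and $W=I_1\setminus I_0$. By regularity, each cell meeting $(0,em\rho]$ holds at most $(1-\eta+o(1))g_*w/L$ entries. Hence $|W|=o(g_*)$.

Project orthogonally to $G_{I_0}$, onto a space of dimension $g_*$. There $y+\rho z$ becomes $G_Wu_W+\nu z'$, where $\nu^2\le2\rho^2$ and $[G_W,z']$ is standard Gaussian. By (G2), this matrix has Gram matrix $g_*(\mathrm{Id}+E_0)$ with $\|E_0\|=o(1)$, whp in all phases at once.

Projecting away the other columns of $S$ replaces the Gram matrix by a Schur complement $g_*(\mathrm{Id}+E)$, again with $\|E\|=o(1)$. Let $b=(u_{W\setminus S},\nu)$. Then $\|r\|^2=(1+o(1))g_*\|b\|^2$, and the correlations with $r$ are the entries of $g_*(b+Eb)$. So when the phase ends,
$$|b_i+(Eb)_i|\le\lambda\quad\text{for all }i\in W\setminus S,\qquad\text{where }\lambda^2=(2+\eta/2+o(1))\,L\|b\|^2/g_*.$$

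Those of these entries with $|b_i|>e^w\lambda$ satisfy $|b_i|=O(|(Eb)_i|)$, so their squares sum to $o(\|b\|^2)$. Summing cell by cell, the squares of the others total at most
$$(1-\eta+o(1))\,\frac{g_*w}{L}\cdot\frac{e^{4w}\lambda^2}{1-e^{-2w}}\le\big(e^{-\eta/2}+o(1)\big)\|b\|^2.$$
Here we used $2w/(1-e^{-2w})\le e^{2w}$. It follows that $\|b\|=O(\nu)=O(\rho)$, which proves part 2. □

**Theorem 3.** *There is a scheme with $k+(1+3\eta)\,\ell\ln(1+k/\ell)+O(\log n\log\log n)$ measurements whose decoder uses $O(nm^2)$ arithmetic operations.*

*Proof.* The number of measurements follows from (2). After the last phase, Lemma 3 gives $S\subseteq F$ and $\|u_{S^c}\|_1\le m^2\rho$. By (G1), $\sigma_{\min}(G_F)\ge1/m$ whp. Hence $\|\hat u-u\|\le2m^4\rho\le\rho_0$. There are $O(m)$ iterations, each costing $O(nm)$. □

## 3 Lower Bounds

Consider a distribution of signals that lie in $\mathcal E$ whp. By averaging, a scheme gives a fixed matrix $T$ and a deterministic decoder that succeed whp on this distribution. We may assume that $T$ has full row rank, and we write $T_i$ for its columns.

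### 3.1 Many coefficients

**Signal Distribution.** Let $m=h+\Delta$, where $\Delta\to\infty$ and $h/\Delta\to\infty$. Put
$$J=\lceil(1+\eta)\Delta\rceil,\qquad\gamma=\eta/40,\qquad\Lambda=(\ln h)/\gamma.$$
For $0<\sigma\le1$ and an arbitrarily small $\zeta>0$, let
$$x=\sum_{j=1}^hs_jz_je_{i_j}+\sigma\sum_{j=1}^Jz'_je_{i'_j}+\zeta z''.\tag{4}$$
All variables here are independent. The *head* indices $i_j$ and *tail* indices $i'_j$ are uniform in $[n]$. The $z_j$, $z'_j$ and $z''\in\mathbb R^n$ are standard Gaussian. The *scales* are $s_j=e^{-v_j/2}$, where $v_j$ is the minimum of $\Lambda$ and an exponential variable of rate $\gamma$. The last term of (4) serves only to make densities exist.

We say that $T$ *locates the head* if from $y=Tx$ one can produce a list of at most $m$ indices that whp contains every $i_j$.

Let $M$ be the $m\times h$ matrix of head columns. Put
$$H=MM^\top,\qquad\Gamma_0=\zeta^2TT^\top+\sigma^2\sum_jT_{i'_j}T_{i'_j}^\top.$$
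For a covariance $\Gamma\succeq\Gamma_0$, let $\mu_1,\dots,\mu_h$ be the eigenvalues of $M^\top\Gamma^{-1}M$. Define
$$\kappa(\Gamma)=|\{j:\mu_j\le1\}|,\qquad V(\Gamma)=\tfrac12\ln\frac{\det(\Gamma+H)}{\det(\Gamma_0+H)},$$
$$d(\Gamma)=\mathrm{tr}\,\Gamma(\Gamma+H)^{-1}=\Delta+\sum_j\frac1{1+\mu_j}.$$
Thus $\kappa$ counts the drowned directions of the head, $V$ is the growth in log-volume, and $d$ is the effective dimension taken up by the noise.

The *leverage* of a vector $f$ in $\Sigma=\Sigma_0+ff^\top$ is $f^\top\Sigma^{-1}f=\chi/(1+\chi)$, where $\chi=f^\top\Sigma_0^{-1}f$. The leverages in $\Gamma+H$ of the rank-one summands of $\Gamma$ add up to at most $d(\Gamma)$. Also $d(\Gamma+ff^\top)\le d(\Gamma)+1$.

The first lemma is a change of measure, of the kind used in channel coding converses [12].

**Lemma 4** (Counting)**.** *Condition on the tail indices, the scales and any auxiliary randomness independent of $x$. Let $p$ be the density of $y$ given the head indices. Fix $Q\subseteq[h]$, and let $q$ be a density that depends on the head only through $(i_j)_{j\notin Q}$. Then for every $\lambda$,*
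$$\Pr[\text{the list is correct and }p(y)\le e^\lambda q(y)]\le e^\lambda(m/n)^{|Q|}.$$

*Proof.* Bound $p$ by $e^\lambda q$ on the event. Under $q$, the list is independent of $(i_j)_{j\in Q}$, so it contains all these indices with probability at most $(m/n)^{|Q|}$. □

A drowned direction may involve every head coefficient. The random scales concentrate such directions on individual coefficients, in the spirit of the isolation lemma [10].

**Lemma 5** (Isolation)**.** *Let $\mathcal N\subseteq\mathbb R^h$ be a fixed subspace of dimension $\kappa$. With probability at least $1/2$ over the scales, there is a set $Q$ with $|Q|\ge(1-8\gamma)\kappa-2$ and the following property. For each $j\in Q$, some $\xi\in\mathbb R^h$ has $\xi_Q=e_j$, $\|\xi\|^2\le2$ and $\mathrm{diag}(s)\xi\in\mathcal N$.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathrm{diag}(s)^{-1}\mathcal N$, and put $Z=\sum_jP_{jj}(1-P_{jj})$. If $n_j^\top$ are the rows of a basis matrix of $\mathcal N$, then
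$$P_{jj}=e^{v_j}n_j^\top\Big(\sum_ie^{v_i}n_in_i^\top\Big)^{-1}n_j,\qquad\text{so}\qquad\frac{\partial P_{jj}}{\partial v_j}=P_{jj}(1-P_{jj}).$$
Integrate by parts in $v_j$, whose atom at $\Lambda$ has mass $1/h$. This gives $\mathsf E[P_{jj}(1-P_{jj})]\le\gamma\,\mathsf EP_{jj}+1/(4h)$. Since $\mathrm{tr}\,P=\kappa$, Markov's inequality gives $Z\le2\gamma\kappa+1/2$ with probability at least $1/2$.

Choose $Q$ to maximize $2^{|Q|}\det P_{QQ}$. For $j\in Q$, comparison with $Q\setminus\{j\}$ gives $(P_{QQ}^{-1})_{jj}\le2$, and hence $P_{jj}\ge1/2$. The vector $\xi=P_{\cdot Q}P_{QQ}^{-1}e_j$ has the required properties.

It remains to bound $|Q|$. Let $P''=P_{\cdot Q}P_{QQ}^{-1}P_{Q\cdot}$ and $P'=P-P''$. These are projections of ranks $|Q|$ and $\kappa-|Q|$, and the diagonal of $P'$ vanishes on $Q$. Therefore
$$\sum_{j\notin Q}P''_{jj}=\sum_{j\in Q}(1-P_{jj})\le2\sum_{j\in Q}P_{jj}(1-P_{jj}).$$
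For $j\notin Q$, comparison with $Q\cup\{j\}$ gives $P'_{jj}\le1/2$. Treating the cases $P_{jj}\le3/4$ and $P_{jj}>3/4$ separately, we get
$$P'_{jj}\le4P_{jj}(1-P_{jj})+2P''_{jj}.$$
Summing over $j\notin Q$ yields $\kappa-|Q|\le4Z$. □

A *catalog* is a countable family of matrices $\Gamma\succeq\Gamma_0$ with costs $c(\Gamma)$ satisfying $\sum e^{-c(\Gamma)}\le1$. It may depend only on the tail indices and on auxiliary randomness independent of $x$. The next two lemmas hold for all members of a catalog at once, so we may later choose a member after seeing the head.

**Lemma 6** (Volume)**.** *If $T$ locates the head, then whp every $\Gamma$ in a given catalog satisfies*
$$\kappa(\Gamma)\le(1+\eta/2)\,\frac{V(e^\Lambda\Gamma)+c(\Gamma)}L+3.$$

*Proof.* Put $f_j=s_jT_{i_j}$ and $H_s=\sum_jf_jf_j^\top$. The density $p$ is centered Gaussian with covariance $\Sigma=\Gamma_0+H_s$. Let $q_{\Gamma,Q}$ be centered Gaussian with covariance $\Sigma'=\Gamma+\sum_{j\notin Q}f_jf_j^\top$.

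We have $\sum_{Q\ne\emptyset}m^{-2|Q|}=O(1/m)$. So by Lemma 4, whp
$$\ln\frac{p(y)}{q_{\Gamma,Q}(y)}>|Q|(L-3\ln m)-c(\Gamma)\quad\text{for all }\Gamma\text{ and all }Q\ne\emptyset.\tag{5}$$
By Markov's inequality, whp the indices and the catalog are such that (5) has conditional probability above $3/4$. Fix them, and fix $\Gamma$.

Apply Lemma 5 to the span of the eigenvectors of $M^\top\Gamma^{-1}M$ with eigenvalue at most 1. Suppose that it gives a set $Q$. For $j\in Q$ and its vector $\xi$,
$$f_j=r-\sum_{i\notin Q}\xi_if_i,\qquad r=M\,\mathrm{diag}(s)\,\xi.$$
Here $r^\top\Gamma^{-1}r\le2$ and $\|\xi_{Q^c}\|^2\le1$. It follows that $f_j^\top\Sigma'^{-1}f_j\le3$.

Let $\Sigma''=\Gamma+H_s$, which dominates both $\Sigma$ and $\Sigma'$. Then
$$\ln\frac{p(y)}{q_{\Gamma,Q}(y)}\le\tfrac12\ln\frac{\det(\Gamma+H_s)}{\det(\Gamma_0+H_s)}+\tfrac12\,y^\top(\Sigma'^{-1}-\Sigma''^{-1})\,y.$$
The first term is decreasing in $H_s$, because $\Gamma\succeq\Gamma_0$. Since $H_s\succeq e^{-\Lambda}H$, it is at most $V(e^\Lambda\Gamma)$. The second term is nonnegative, and its mean given the scales is at most
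$$\tfrac12\,\mathrm{tr}\,\Sigma''(\Sigma'^{-1}-\Sigma''^{-1})=\tfrac12\sum_{j\in Q}f_j^\top\Sigma'^{-1}f_j\le\tfrac32|Q|.$$

So with conditional probability at least $1/4$, such a $Q$ exists and the log-ratio is at most $V(e^\Lambda\Gamma)+3|Q|$. Some outcome satisfies both this and (5). For that outcome,
$$|Q|(L-3\ln m-3)\le V(e^\Lambda\Gamma)+c(\Gamma),$$
which also holds trivially if $Q=\emptyset$. Now use $|Q|\ge(1-\eta/5)\kappa(\Gamma)-2$. □

**Lemma 7** (Growth)**.** *Suppose that $T$ locates the head. There is a constant $C_1=C_1(\eta)$ such that whp:*

1. *For every $\Gamma$ in a given catalog and every integer $t\ge0$,*
$$V(e^{2t}\Gamma)+L\,d(e^{2t}\Gamma)\le C_1\big(V(\Gamma)+\Delta L+c(\Gamma)\big)\,e^{(1+\eta)t/L}.$$
2. $d(\Gamma_0)\le(1+o(1))\Delta$.

*Proof.* Apply Lemma 6 to the matrices $e^{2t}\Gamma$ with costs $c(\Gamma)+t+1$. Write $V_t,d_t,\kappa_t$ for the values at $e^{2t}\Gamma$. As functions of real $t$, $d_t$ is nondecreasing and is the derivative of $V_t$.

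Let $b=\lceil\Lambda\rceil=o(L)$. Since $e^{2(b-1)}\ge h$, we have $d_{t+1}\le\Delta+1+\kappa_{t+b}$. Hence
$$V_{t+1}-V_t\le d_{t+1}\le\Delta+5+(1+\eta/2)\,\frac{V_{t+2b}+c(\Gamma)+t}L.\tag{6}$$
Put $\beta=(1+\eta)/L$, and let $X$ be the supremum of $e^{-\beta t}V_t$ over integers $t\ge0$. It is finite because $d_t\le m$. Summing (6) gives
$$X\le O\big(V_0+\Delta L+c(\Gamma)\big)+\frac{1+\eta/2}{1+\eta}\,e^{2b\beta}X.$$
The coefficient of $X$ on the right is at most $1-\eta/4$ for large $n$. This bounds $V_t$, and then (6) bounds $d_t$, proving part 1.

For part 2, use the catalog $\{\Gamma_0\}$ with cost 0. Then $V_{2b}\le2b\,d_{2b}=O(b\Delta)=o(\Delta L)$. Apply (6) with $t=0$. □

We can now show that a tail only slightly longer than the number of spare rows defeats every matrix, unless its entries are very small.

**Theorem 4.** *If $\sigma\ge n^{-(1-3\eta)\ln(h/\Delta)}$, then no matrix with $h+\Delta$ rows locates the head of (4).*

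*Proof.* Suppose that $T$ does. Choose a constant $C_2\ge1$ with $e^{\eta C_2}\ge7C_1$, and put $t_0=\lceil C_2L\rceil$. Define
$$\sigma_r=\tfrac12\sqrt\eta\,\sigma e^{rt_0},\qquad U_r=\Delta L\,e^{(1+2\eta)rt_0/L},\qquad N_r=\Big\lfloor\min\big(U_r,\sqrt{hU_r/L}\big)\Big\rfloor.$$
Let $R$ be the least integer with $\sigma_R\ge1$. Then $Rt_0\le\ln(1/\sigma)+O(L)$, and $(1+2\eta)(1-3\eta)<1$. Consequently
$$R=o(L),\qquad U_R/L=o(h),\qquad\sum_{r<R}N_r=o(h).\tag{7}$$

*Building the noise.* For each $r<R$, draw a *pool* of $N_r$ independent uniform indices. Starting from $\Gamma_0$, call an index $i$ *hidden at stage $r$* if
$$\sigma_r^2\,T_i^\top(\Gamma_r+H)^{-1}T_i\le1.$$
Set
$$\Gamma_r^+=\Gamma_r+\sigma_r^2\sum_iT_iT_i^\top,\qquad\Gamma_{r+1}=e^{2t_0}\Gamma_r^+,$$
where the sum is over the members of pool $r$ that are hidden at stage $r$.

The selection depends on the head. However, allowing arbitrary selections from the pools gives only $2^{N_0+\dots+N_r}$ candidates for $\Gamma_r^+$. With costs $2(N_0+\dots+N_r)\le4U_r$, these candidates form a catalog. Let $\mathcal G$ be the event that Lemma 7 holds for it.

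We claim that on $\mathcal G$,
$$V(\Gamma_r)+L\,d(\Gamma_r)\le U_r\qquad(1\le r\le R).\tag{8}$$
We have $V(\Gamma_0)=0$, and each hidden column adds at most $1/2$ to $V$. So inductively $V(\Gamma_r^+)\le2U_r$. Lemma 7 then bounds the left side of (8) at stage $r+1$ by $7C_1U_re^{(1+\eta)t_0/L}\le U_{r+1}$.

*Many columns start hidden.* Let $i$ be a fresh uniform index, and append it to the tail. The $J+1$ tail leverages in $\Gamma_0+\sigma^2T_iT_i^\top+H$ are exchangeable. By part 2 of Lemma 7, whp their sum is at most
$$d(\Gamma_0)+1\le(1-\eta/2)(J+1).$$
So the leverage of $\sigma T_i$ has mean at most $1-\eta/2+o(1)$. With probability at least $\eta/5$ it is at most $1-\eta/4$, and then $i$ is hidden at stage 0.

*Hidden columns stay hidden.* Now append $i$ to pool $r$ instead. Let $\tilde\Gamma$ be the resulting version of $\Gamma_{r+1}$. Suppose that $\mathcal G$ holds and that $i$ is hidden at stage $r$ but not at stage $r+1$. Then $i$ is selected, its leverage in $\tilde\Gamma+H$ exceeds $1/2$, and
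$$d(\tilde\Gamma)\le U_{r+1}/L+1.$$
This last condition is symmetric in the $N_r+1$ members of the enlarged pool. It allows at most $2(U_{r+1}/L+1)$ selected members to have leverage above $1/2$. By exchangeability, the event we supposed has probability at most
$$\frac{2(U_{r+1}/L+1)}{N_r+1}=O\Big(\frac1L+\sqrt{\frac{U_r}{hL}}\Big).$$
By (7), these probabilities sum to $o(1)$.

Hence, with probability at least $\eta/6$, the event $\mathcal G$ holds and $i$ is hidden at stage $R$. It follows that, with probability at least $\eta/12$, the event $\mathcal G$ holds and at least an $\eta/12$ fraction of $[n]$ is hidden at stage $R$.

*The contradiction.* Draw $h'=\lceil\eta h/200\rceil$ more uniform indices, and let $H'$ be the sum of their matrices $T_iT_i^\top$. Consider the $h+h'$ positions formed by the head and the new indices. Call a position *light for $\Gamma$* if its column has leverage at most $1/2$ in $\Gamma+H+H'$.

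Since $\sigma_R\ge1$, every new index hidden at stage $R$ is light for $\Gamma_R$. On the other hand, on $\mathcal G$ the $h+h'$ leverages sum to at least $m-d(\Gamma_R)\ge h-o(h)$, by (7) and (8). Each is at most 1, so at most $3h'$ positions are light. Thus, with probability at least $\eta/13$, some candidate $\Gamma$ for $\Gamma_R$ satisfies

$(\ast)$ at most $3h'$ positions are light for $\Gamma$, and at least $\eta h'/20$ of the new positions are light for $\Gamma$.

Condition on the tail and the pools, and fix one candidate. The $h+h'$ indices are independent and identically distributed, so the set of light positions is uniform given its size. If its size is at most $3h'$, it contains on average fewer than $\eta h'/40$ new positions. The Chernoff bound for sampling without replacement shows that $(\ast)$ has probability $e^{-\Omega(h)}$. By (7) there are only $e^{o(h)}$ candidates, a contradiction. □

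**Theorem 5.** *If $k/\ell\to\infty$, every scheme has $m\ge k+(1-o(1))\,\ell\ln(k/\ell)$.*

*Proof.* Otherwise, for some $\eta$, we may pass to a subsequence and add rows so that
$$m=k+\lfloor(1-5\eta)\,\ell\ln(k/\ell)\rfloor.$$
Take $h=k-\lceil C\ln m\rceil$ for a large constant $C$, and set $\sigma=e^{-aJ}$ and $\zeta=e^{-an}/n$. Then $\Delta\sim m-k$ and $\ln(h/\Delta)\sim\ln(k/\ell)$. Since $(1+\eta)(1-5\eta)<1-3\eta$, the hypothesis of Theorem 4 holds.

Let $\theta=e^{-ah}x/m$. Whp the head and tail indices are distinct, all $|z_j|$ and $|z'_j|$ lie in $[m^{-2},m/2]$, and $\|z''\|_\infty\le n$. In that case the head entries of $\theta$ have magnitude at most $e^{-ah}$, the tail entries at most $e^{-a(h+J)}$, and the rest at most $e^{-an}$. So $\theta\in\mathcal E$.

Each head entry also has magnitude at least $e^{-ah}m^{-O(1)}$, with an exponent independent of $C$. For large $C$ this exceeds the error $O(e^{-ak})$ allowed by (1). The support of $\mathbf R$ therefore contains the head, contradicting Theorem 4. □

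### 3.2 Few coefficients

For small $k$ we use geometrically scaled layers, an idea of Do Ba, Indyk, Price and Woodruff [5]. Taking infinitely many layers makes the signal exactly self-similar, which removes the need for their dense perturbation.

**Theorem 6.** *If $k=O(\ell)$, every scheme has $m\ge k+(1-o(1))\,\ell$.*

*Proof.* Fix a large integer $B$, and put
$$\lambda=e^{-aB},\qquad h=k-3B,\qquad\beta=e^{-a(h+B)}/4.$$
Split the last $n-h$ coordinates into $B$ nearly equal blocks. Let $\xi_0,\xi_1,\dots$ be independent copies of the following vector. Its first $h$ entries are independent and uniform in $[0,1]$. In each block it has one nonzero entry, at a uniform position and with value uniform in $[1,2]$.

Set $\theta=\beta\sum_{j\ge0}\lambda^j\xi_j$. All entries are at most $4\beta$, and all but $h+jB$ of them are at most $4\beta\lambda^j$. So $\theta\in\mathcal E$.

The vector $y=T\theta$ is bounded, so its differential entropy is bounded above. The entropy is also bounded below. To see this, condition on all positions. Each coordinate of $\theta$ then has an independent uniform summand of width $\beta\lambda^j$, where the first layer $j$ to use that coordinate has finite mean.

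Now $y=\beta T\xi_0+\lambda y'$, where $y'$ is a copy of $y$ independent of $\xi_0$. The mutual information is therefore exactly
$$I(\xi_0;y)=m\ln(1/\lambda)=maB.$$

For large $B$, guarantee (1) implies $\|\mathbf R/\beta-\xi_0\|_\infty\le5\lambda<1/2$. A fixed vector is this close to $\xi_0$ with probability at most $(2B/n)^B(10\lambda)^h$. Fano's inequality gives
$$maB\ge(1-o(1))\big(BL+h(aB-\ln10)\big).$$
Since $k=O(\ell)$ and $B$ is arbitrary, the claim follows. □

### 3.3 Gaussian matrices

**Theorem 7.** *If $k/\ell\to\infty$, every scheme whose matrix has independent standard Gaussian entries has $m\ge k+(1-o(1))\sqrt{2k\ell}$.*

*Proof.* We may assume $k\le m\le2k$. Take $h$ and $\zeta$ as in Theorem 5, and let $\Delta=m-h$. Modify (4) so that all scales are 1 and the tail is $\sum_{j\le\Delta}e^{-aj}z'_je_{i'_j}$. As before, $e^{-ah}x/m\in\mathcal E$ whp, and the support of $\mathbf R$ contains the head whp.

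By (G1), whp the $m$ head and tail columns form a matrix with least singular value at least $m^{-3}$. The conditional density $p$ of $y$ is then everywhere at most $\exp(a\Delta^2/2+O(m\ln m))$. Also $\|y\|^2\le m^3$ whp. With $q$ the density of $N(0,m^2\,\mathrm{Id})$, we obtain whp
$$\ln\frac{p(y)}{q(y)}\le a\Delta^2/2+O(m\ln m).$$
Lemma 4 applies for each fixed $T$, with $Q=[h]$. It forces $a\Delta^2/2\ge hL-O(m\ln m)=(1-o(1))kL$. Finally, $m-k=\Delta-O(\ln m)$. □

## 4 Concluding Remarks

Locating the large coefficients of an exponentially decaying signal costs $\Theta(\ell\ln(e+k/\ell))$ measurements beyond the $k$ needed to read them. The main open problem is the constant when $k=\Theta(\ell)$. We conjecture that the value $m_0$ in Theorem 2 is asymptotically optimal there as well. We have also not determined the optimum when $k$ is a fixed power of $n$.

On the algorithmic side, Theorem 3 approaches the optimal overhead in time $n^{1+o(1)}$ once $k=(\log n)^{\omega(1)}$. It remains open to do so in sublinear time, as the algorithms of [2] do with more measurements.

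Finally, the same question can be asked of a single matrix that works for all of $\mathcal E$. Such a matrix needs $2k-O(1)$ rows, since a kernel vector on $2h$ coordinates is a difference of two $h$-sparse signals. We do not know the optimal overhead above $2k$.

## References

[1] D. Baron, M. Duarte, M. Wakin, S. Sarvotham, and R. Baraniuk. Distributed compressive sensing. arXiv:0901.3403, 2009.

[2] G. Cormode and S. Muthukrishnan. Combinatorial algorithms for compressed sensing. DIMACS Technical Report 2005-40, 2005.

[3] M. Davenport and M. Wakin. Analysis of orthogonal matching pursuit using the restricted isometry property. *IEEE Transactions on Information Theory*, 56(9), 2010.

[4] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[5] K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. In *ACM-SIAM Symposium on Discrete Algorithms*, 2010.

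[6] N. Fischer and V. Nakos. $\ell_2/\ell_2$ sparse recovery via weighted hypergraph peeling. arXiv:2510.20361, 2025.

[7] A. Fletcher, S. Rangan, and V. Goyal. Ranked sparse signal support detection. *IEEE Transactions on Signal Processing*, 60(11), 2012.

[8] A. Gilbert, Y. Li, E. Porat, and M. Strauss. Approximate sparse recovery: optimizing time and measurements. In *ACM Symposium on Theory of Computing*, 2010.

[9] A. Joseph and A. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Transactions on Information Theory*, 60(2), 2014.

[10] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

[11] V. Nakos and Z. Song. Stronger $\ell_2/\ell_2$ compressed sensing; without iterating. In *ACM Symposium on Theory of Computing*, 2019.

[12] Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56(5), 2010.

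[13] E. Price and D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In *IEEE Symposium on Foundations of Computer Science*, 2011.

[14] E. Price and D. Woodruff. Applications of the Shannon-Hartley theorem to data streams and sparse recovery. In *IEEE International Symposium on Information Theory*, 2012.

[15] J. Tropp and A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Transactions on Information Theory*, 53(12), 2007.

[16] M. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 55(12), 2009.
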